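# Identifying High-Order Markov Switching Models without Analyticity

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov switching models of order $M$ with Gaussian transitions are known to be identifiable when their means and covariances are analytic in the past. We allow arbitrary measurable moments, including ReLU networks and regimes that coincide on open sets. We first determine exactly when two such models generate the same data. For regimes that differ almost everywhere, we deduce that identifiability holds if and only if the switching law has no nontrivial local symmetry. For invertible Markov switching, analyticity can be deleted with no replacement assumption on the moments: $K$ distinct regimes are identified from sequences of length $(2+o(1))MK/\log_2K$. Our explicit length is optimal to within $2M$ observations, and exactly optimal for infinitely many $K$. Regime-dependent causal graphs are identified under the same conditions.

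## 1 Introduction

A time series whose causal structure changes can often be described by a few recurring regimes, each with its own graph (Saggioro et al., 2020). Markov Switching Models (MSMs; Hamilton, 1989) treat the regime as a hidden variable that selects an autoregression. The fitted graphs are meaningful only if the law of the observations determines these autoregressions.

Balsells-Rodas et al. (2024a) proved this for first-order Gaussian MSMs with analytic moments. Our starting point is Theorem 3.2 of Balsells-Rodas et al. (2024b), which covers every order $M$; see also Balsells-Rodas et al. (2026a). Later work allows feedback from observations to regimes, again with analytic means (Balsells-Rodas et al., 2026b). Hulsman et al. (2026) treat exponential families and instantaneous effects, under almost-everywhere analyticity and an injectivity condition across the candidate family. In the high-order proofs, analyticity ensures that any two *candidate* transitions agree either everywhere or on a null set. This property fails for ReLU networks.

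The failure has consequences. Take $M=1$, unit variance, and two regimes chosen by independent fair coins. The pairs of means
$$(0,\;x_{t-1})\qquad\text{and}\qquad(\min\{0,x_{t-1}\},\;\max\{0,x_{t-1}\})$$
generate the same process, yet only the first pair has a regime without edges. Such exchanges of labels are familiar from mixtures of regressions. There they are excluded by transversality (Huang et al., 2013) or by distinct weights (Aragam and Yang, 2023).

In this work we identify MSMs with no regularity in the lagged variables. Section 3.1 characterises observational equivalence (Theorem 3.2), with the analytic theorem as a special case. It then gives our identifiability theorem (Theorem 3.4) and matching converses (Theorem 3.5). Section 3.2 treats causal graphs, and Section 4 discusses estimation. Proofs are in the appendices.

## 2 Background

**Markov Switching Models.** Let $x_t\in\mathbb R^d$, $T>M\ge1$, $[K]=\{1,\dots,K\}$ and $u_t=(x_{t-1},\dots,x_{t-M})$. A model $\mathcal M$ has initial densities $\rho_a$ for $a\in[K_0]$, transitions $p_k$ for $k\in[K]$, and a *switching law* $c$ on paths $s=s_{M:T}\in[K_0]\times[K]^{T-M}$. The density of $x=x_{1:T}$ is
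$$p(x)=\sum_s c(s)\,\rho_{s_M}(x_{1:M})\prod_{t=M+1}^T p_{s_t}(x_t\mid u_t).$$
The $\rho_a$ are nondegenerate Gaussians, and
$$\theta_k(u):=p_k(\cdot\mid u)=\mathcal N\big(m_k(u),\Sigma_k(u)\big),\qquad \Sigma_k(u)\succ0 .$$
The functions $m_k$ and $\Sigma_k$ are only assumed to be Borel measurable.

Two conventions exclude redundant labels. First, every label occurs in some path of positive probability. Second, indexing is unique: the $\rho_a$ are distinct, and for $k\ne l$ we have $\theta_k\ne\theta_l$ on a set of positive measure. For continuous moments, this is assumption (i) of Balsells-Rodas et al. (2024b).

**Causal Discovery in Time Series.** When each $\Sigma_k$ is constant and diagonal, regime $k$ is an additive noise model with structural function $m_k$. Its graph $\mathbf G_k$ contains the edge $x^{(i)}_{t-j}\to x_t^{(i')}$ unless $m_k^{(i')}$ equals, almost everywhere (a.e.), a function that does not involve $x^{(i)}_{t-j}$. For continuous means this is the usual minimal graph.

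## 3 Identifiability Analysis

### 3.1 High-Order MSMs

We compare two models $\mathcal M$ and $\tilde{\mathcal M}$ with the same $d$, $M$ and $T$.

**Definition 3.1.** The models are *equivalent* if $p=\tilde p$ a.e. They have the *same transitions* if $K=\tilde K$ and, after relabelling, $\theta_k=\tilde\theta_k$ a.e. for all $k$. They are *equal up to permutations* if, in addition, $K_0=\tilde K_0$ and the relabelling can be chosen so that $\rho_a=\tilde\rho_a$ for all $a$ and $c=\tilde c$.

For continuous moments, equality a.e. is equality everywhere, so the last notion is that of Balsells-Rodas et al. (2024b, Definition 3.1).

Fix $x\in\mathbb R^{dT}$ and draw $s\sim c$. Let $\Lambda_x$ be the law of the string of densities
$$\big(\rho_{s_M},\ \theta_{s_{M+1}}(u_{M+1}),\ \dots,\ \theta_{s_T}(u_T)\big).$$
This law has finite support. It records the regime path, except that regimes which coincide at $u_t$ are merged at time $t$.

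**Theorem 3.2 (Observational equivalence).** *Two models are equivalent if and only if $\Lambda_x=\tilde\Lambda_x$ for almost every $x$.*

Suppose all moments are analytic. Then any two transitions of the two models agree everywhere or on a null set, so for almost every $x$ no distinct transitions are merged. Theorem 3.2 then says that $(\rho_{s_M},p_{s_{M+1}},\dots,p_{s_T})$ has the same law in both models. This is the theorem of Balsells-Rodas et al. (2024b).

Without analyticity, the switching law must keep labels consistent between different values of $u$. We call a model *separated a.e.* if $\theta_1(u),\dots,\theta_K(u)$ are distinct for almost every $u$, and *separated somewhere* if they are distinct on a set of positive measure. These conditions compare only the $K$ regimes of one model.

**Definition 3.3.** Let $c$ be a switching law.

1. Let $\tau=(\tau_1,\dots,\tau_M)$ be permutations of $[K]$, and let $r\in[T-1]$. The map $\tau^{[r]}$ acts on paths by replacing $s_{r+j}$ with $\tau_j(s_{r+j})$ for every $j\in[M]$ with $M<r+j\le T$. We call $\tau$ a *local symmetry* if $c\circ\tau^{[r]}=c$ for all $r$. The law is *rigid* if the identity is its only local symmetry.
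2. Times $M<t_1<\dots<t_n\le T$ are *spaced* if consecutive ones differ by at least $M$. The law is *resolving* if, for some $n\ge1$ spaced times, the $2^K$ functions
$$(k_1,\dots,k_{n-1})\mapsto c(s_{t_1}=k_1,\dots,s_{t_{n-1}}=k_{n-1},\,s_{t_n}\in A),\qquad A\subseteq[K],$$
are distinct.
3. The law is *Markov* if $c(s)=\nu(s_M,s_{M+1})\prod_{t=M+2}^TQ_t(s_{t-1},s_t)$ for stochastic matrices $Q_t$. It is *homogeneous* if all $Q_t$ are equal. It is *regular* if all $Q_t$ are invertible and $s_{M+1}$ has full support.

Let $b(q)=\lceil\log_2(q+1)\rceil$ be the number of binary digits of $q$. Let $\ell(q)$ be the number of iterations of $q\mapsto q-b(q)$ needed to reach $0$, and set
$$T_0(K,M)=\big(2\ell(K-1)+1\big)M+1 .$$
Thus $T_0=3M+1$ for $K=2,3$, $T_0=5M+1$ for $4\le K\le6$, and $T_0=7M+1$ for $7\le K\le10$. As $K\to\infty$, $T_0=(2+o(1))MK/\log_2K$ uniformly in $M$.

**Theorem 3.4 (Identifiability).** *Let $\mathcal M$ and $\tilde{\mathcal M}$ be equivalent, with $\tilde K\le K$.*

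*(a) If $\mathcal M$ is separated a.e. and $c$ is rigid, the models are equal up to permutations.*

*(b) If $\mathcal M$ is separated somewhere and $c$ is resolving, the models have the same transitions.*

*(c) If $c$ is regular Markov, $\tilde c$ is Markov and $T\ge T_0(K,M)$, the models have the same transitions. If both chains are also homogeneous, the models are equal up to permutations.*

Two models can always be named so that $\tilde K\le K$. Each part therefore gives identifiability, including that of $K$, within the class it describes. Part (c) needs no stationarity, ergodicity or separation. It applies even if at every $u$ some regimes coincide.

*Proof sketch:* Appendices B and C contain the full proofs, which have four steps.

1. Only finitely many patterns of coincidence between regimes are possible. On a set of sequences with fixed patterns, we eliminate $x_T,x_{T-1},\dots$ in turn. This proves Theorem 3.2.
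2. Under (a), the models differ by a relabelling that depends on $u$. Resampling one observation produces a local symmetry, so rigidity makes the relabelling constant.
3. Spaced times have disjoint histories, at which we can test whether the regime lies in certain subsets of $[K]$. This proves (b).
4. Each further test reduces an unobserved space of dimension $q$ by at least $b(q)$. Hence $\ell(K-1)$ tests on each side of a central test give a system of full rank, which proves (c).

Step 4 uses the splitting into past, present and future from hidden Markov model theory (Allman et al., 2009; Gassiat et al., 2016), with a diagonalisation in the manner of Chang (1996). The closest result is that of Alexandrovich et al. (2016). They identify stationary, ergodic, full-rank hidden Markov models with distinct non-parametric emissions from $2K+1$ observations. Our logarithmic saving arises because Theorem 3.2 supplies tests with values in $\{0,1\}$.

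**Theorem 3.5 (Sharpness).**

*(i) If $c$ is not rigid, every a.e. separated model with switching law $c$ is equivalent to another such model with different transitions. There is such a pair with identity covariances and ReLU means, and one with $C^\infty$ means.*

*(ii) If $K\ge3$ and $M<T\le(2\ell(K)-1)M$, there are equivalent $K$-regime models with regular Markov switching, identity covariances, ReLU means and different transitions.*

*(iii) For $M=1$, such pairs exist with homogeneous, stationary, reversible chains and $T=(2-o(1))K/\log_2K$.*

*(iv) For every $T>M$ there are three ReLU transitions, and a nonempty open set of switching laws, for which the model is equivalent to a three-regime model with different transitions. This set contains a law with independent, identically distributed regimes.*

By (a) and (i), **an a.e. separated model is identifiable among a.e. separated models if and only if its switching law is rigid.**

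By (c) and (ii), the least length that identifies the transitions of all regular Markov models with $K$ regimes lies in $[T_0-2M,\,T_0]$. It equals $T_0$ whenever $K\ge3$ and $\ell(K)>\ell(K-1)$. This happens for infinitely many $K$, beginning with $3,6,10,14$.

The open set in (iv) contains rigid laws, resolving laws and regular Markov laws. Hence the separation assumptions in (a) and (b), and the Markov assumption on $\tilde c$ in (c), cannot be deleted. The example in Section 1 shows the same for invertibility.

**Checking the conditions.** Let $\tau$ be a nontrivial local symmetry, and let $j$ be least with $\tau_j\ne\mathrm{id}$. Then $\tau^{[T-j]}$ changes only $s_T$, so $c(\cdot,k)=c(\cdot,l)$ for two final labels $k\neq l$. Thus $c$ is rigid outside finitely many hyperplanes, and every regular Markov law with $T\ge M+2$ is rigid. Taking $n=1$ shows that $c$ is also resolving outside finitely many hyperplanes. Taking $n=2$ shows that every regular Markov law with $T\ge2M+1$ is resolving.

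Rigidity depends on the order. Let $K_0=1$, $T\ge4$ and $s_t=(\eta_{t-1},\eta_t)$ for independent fair bits $\eta_t$. For $M=1$, a local symmetry must preserve the first bit (take $r=T-1$) and the second (take $r=1$), so the law is rigid. For $M=2$ it is not: let $\tau_1$ flip the second bit and $\tau_2$ the first.

**Non-parametric identifiability.** The proofs of Theorems 3.2 and 3.4 use only one property of Gaussians: distinct members are linearly independent on every set of positive measure. Both theorems hold for any families of densities with this property, including exponential families with polynomial statistics (Appendix A). In the non-parametric analysis of Balsells-Rodas et al. (2024b), the property corresponds to (a3) and to the case of (b5) with all lags fixed. Their full-measure condition (b4) and their continuity condition (b6) are not assumed.

### 3.2 Regime-dependent Causal Discovery

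Consider additive noise models as in Section 2. Two models have the *same graphs* if $K=\tilde K$ and, after relabelling, $\mathbf G_k=\tilde{\mathbf G}_k$ for all $k$.

**Corollary 3.6.** *Under any part of Theorem 3.4, the two models have the same graphs. Conversely, for every non-rigid $c$ there are equivalent a.e. separated models with switching law $c$, ReLU (or $C^\infty$) means, and different graphs.*

The proof is in Appendix E. It does not use Jacobians, which need not exist here.

## 4 Estimation

In a well-specified class, any minimiser of the Kullback–Leibler divergence from $p$ is equivalent to the true model. Theorem 3.4(c) therefore applies to the population objective of the usual EM procedure with $K$ Markov regimes. The fitted networks need no smoothness or separation constraint, and the fitted chain needs no rank constraint.

We report no new experiments, but the result bears on those of Balsells-Rodas et al. (2024b). They observed larger errors for ReLU means, and for overlapping means when $M>1$. They read the latter as evidence that higher orders require intersections of measure zero. Their chain starts from the uniform law and stays in its state with probability $0.9$, so it is regular. Their listed settings have $K\le10$, $M\le20$ and $T=200$, whereas $T_0(10,20)=141$. Models with distinct regimes in this range are therefore identifiable among $K$-regime homogeneous Markov models, whatever their overlaps. Large errors there must have a statistical or computational cause.

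## 5 Conclusions

Analyticity can be exchanged for conditions on the switching law. For a.e. separated regimes the exact condition is rigidity. For regular Markov switching, distinct regimes suffice, and the required length is determined to within $2M$. Our results do not cover feedback from observations to regimes. The lower bound for $M>1$ uses time-varying chains, so the optimal length for homogeneous chains of large order $M$ remains open.

# Supplementary Material

## A Local independence in finite mixture models

We use a local form of the criterion of Yakowitz and Spragins (1968). A family of densities is *locally independent* if every nontrivial finite linear combination of distinct members is nonzero a.e. The following fact is standard.

**Lemma A.1.** *Fix a measurable $h>0$. The probability densities of the form $he^{P}$, with $P$ a real polynomial, are locally independent. In particular, so are the nondegenerate Gaussians.*

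*Proof.* Take distinct densities $he^{P_i}$ and nonzero coefficients $\gamma_i$. By normalisation, $P_i-P_j$ is nonconstant for $i\ne j$. Choose $v$ at which none of the leading homogeneous parts of these differences vanishes. Then $(P_i-P_j)(tv)\to\pm\infty$ as $t\to\infty$, so one term of $\sum_i\gamma_ie^{P_i(tv)}$ dominates. Hence $\sum_i\gamma_ie^{P_i}$ is a nonzero analytic function, and its zero set is null (Mityagin, 2015). ∎

In Appendices B and C we assume only the following, together with the two labelling conventions of Section 2. The transitions are jointly Borel. All $\theta_k(u)$ and $\tilde\theta_l(u)$ lie in one locally independent family, and all initial densities lie in another.

## B Proof of Theorem 3.2

We eliminate one variable at a time, as for mixtures of products (Teicher, 1967). Balsells-Rodas et al. (2024a,b) also group coinciding components, and use continuity to keep a group fixed on a ball. We only need the grouping to be fixed on a set of positive measure.

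For $u\in\mathbb R^{dM}$, let $\mathcal P(u)$ be the partition of $[K]\sqcup[\tilde K]$ in which two labels share a block when their densities at $u$ are equal. By local independence, two such densities are equal exactly when their $L^1$ distance is zero. So $\mathcal P$ is a Borel map with finitely many values.

The number $p(x)$ is the $\Lambda_x$-expectation of
$$(\rho,f_{M+1},\dots,f_T)\mapsto\rho(x_{1:M})\prod_tf_t(x_t).$$
Hence $\Lambda_x=\tilde\Lambda_x$ implies $p(x)=\tilde p(x)$.

Conversely, suppose $p=\tilde p$ a.e. Given partitions $\mathcal P_{M+1},\dots,\mathcal P_T$, put
$$\Omega_T=\{x:\ p(x)=\tilde p(x),\ \ \mathcal P(u_t)=\mathcal P_t\text{ for all }t>M\}.$$
Finitely many such sets cover almost every $x$. It suffices to treat one of positive measure.

For an initial density $\rho$ of either model and blocks $C_t\in\mathcal P_t$, define
$$\gamma(\rho,C_{M+1:T})=c\big(\rho_{s_M}=\rho,\ s_t\in C_t\ \forall t>M\big)-\tilde c\big(\tilde\rho_{s_M}=\rho,\ s_t\in C_t\ \forall t>M\big).$$
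These numbers do not depend on $x$. For $x\in\Omega_T$ they are the masses of $\Lambda_x-\tilde\Lambda_x$, so we must show that $\gamma=0$.

For $t=T,\dots,M+1$, let $\Omega_{t-1}$ consist of those $x_{1:t-1}$ whose section $\{x_t:x_{1:t}\in\Omega_t\}$ has positive measure. By Tonelli's theorem, each $\Omega_t$ is Borel and has positive measure. Each of its points extends to a point of $\Omega_T$.

Write $p_C$ for the transition of a fixed label in the block $C$. We claim that for $M\le t\le T$, all $x_{1:t}\in\Omega_t$ and all $C_{t+1:T}$,
$$\sum_{\rho,\,C_{M+1:t}}\gamma(\rho,C_{M+1:T})\,\rho(x_{1:M})\prod_{r=M+1}^tp_{C_r}(x_r\mid u_r)=0.\tag{1}$$
For $t=T$, this is $p(x)=\tilde p(x)$.

Assume (1) for some $t>M$, and fix $x_{1:t-1}\in\Omega_{t-1}$. This fixes $u_t$, and $\mathcal P(u_t)=\mathcal P_t$. As a function of $x_t$, the left side of (1) is a linear combination of the distinct densities $p_{C_t}(\cdot\mid u_t)$, $C_t\in\mathcal P_t$. It vanishes on a section of positive measure, so all its coefficients vanish. This is (1) for $t-1$.

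At $t=M$, local independence of the initial densities gives $\gamma=0$. ∎

## C Proof of Theorem 3.4

### C.1 Tests

Call a partition *essential* if it equals $\mathcal P(u)$ on a set of positive measure. Then $\mathcal P(u)$ is essential for almost every $u$. A *test* is a pair $(e,\tilde e)\in\{0,1\}^K\times\{0,1\}^{\tilde K}$ that is either the indicator of a block of an essential partition or the trivial pair $(\mathbf1,\mathbf1)$.

**Lemma C.1.** *Let the models be equivalent.*

1. *After relabelling, $K_0=\tilde K_0$ and $\rho_a=\tilde\rho_a$ for all $a$. Moreover, $\{\theta_k(u)\}_k=\{\tilde\theta_l(u)\}_l$ as sets, for almost every $u$.*
2. *For spaced times $t_i$, tests $(e_i,\tilde e_i)$ and $a\in[K_0]$,*
$$\mathbb E_c\Big[1_{\{s_M=a\}}\prod_ie_i(s_{t_i})\Big]=\mathbb E_{\tilde c}\Big[1_{\{s_M=a\}}\prod_i\tilde e_i(s_{t_i})\Big].\tag{2}$$
3. *For $k\ne k'$ in $[K]$, some test has $e(k)\ne e(k')$. If $e(k)=\tilde e(l)$ for all tests, then $\theta_k=\tilde\theta_l$ a.e.*

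*Proof.* For the first claim, compare the supports of the marginals of $\Lambda_x$ and $\tilde\Lambda_x$. The initial marginal gives the initial densities. The marginal at time $t$ gives
$$\{\theta_k(u):c(s_t=k)>0\}=\{\tilde\theta_l(u):\tilde c(s_t=l)>0\}$$
for almost every $u$. Take the union over $t$.

For the second claim, the histories $u_{t_i}$ involve disjoint observations. So the set of $x$ for which each nontrivial test $i$ is a block of $\mathcal P(u_{t_i})$ has positive measure. Choose such an $x$ with $\Lambda_x=\tilde\Lambda_x$. The two sides of (2) are then the probabilities of one event under $\Lambda_x$ and $\tilde\Lambda_x$.

For the third claim, unique indexing puts $k$ and $k'$ in different blocks of some essential partition. If $e(k)=\tilde e(l)$ for all tests, then $k$ and $l$ share a block in every essential partition. ∎

### C.2 Proof of part (a)

By Lemma C.1, separation and $\tilde K\le K$, we have $\tilde K=K$. For almost every $u$ there is a unique permutation $\sigma_u$ with $\tilde\theta_{\sigma_u(k)}(u)=\theta_k(u)$ for all $k$. It is measurable, being a function of $\mathcal P(u)$. Define
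$$g_x(s)=\big(s_M,\sigma_{u_{M+1}}(s_{M+1}),\dots,\sigma_{u_T}(s_T)\big).\tag{3}$$
For almost every $x$, distinct paths give distinct strings of densities. Theorem 3.2 therefore yields $c=\tilde c\circ g_x$ for almost every $x$.

Let $(w_i)_{i\in\mathbb Z}$ and $w_0'$ be independent standard Gaussian vectors in $\mathbb R^d$. Put $w_i'=w_i$ for $i\ne0$. For $j\in[M]$ set
$$v_j=(w_{j-1},\dots,w_{j-M}),\qquad v_j'=(w'_{j-1},\dots,w'_{j-M}),\qquad\tau_j=\sigma_{v_j'}^{-1}\sigma_{v_j}.$$
Given $r\in[T-1]$, take $x_t=w_{t-r}$ and $x_t'=w'_{t-r}$. Then $g_{x'}^{-1}g_x=\tau^{[r]}$. Both $x$ and $x'$ have densities, so almost surely
$$c\circ\tau^{[r]}=c\circ g_{x'}^{-1}\circ g_x=\tilde c\circ g_x=c .$$
Thus $\tau$ is almost surely a local symmetry. By rigidity it is the identity.

The vector $v_j'$ is $v_j$ with its $j$-th lag resampled. So resampling any one lag of a standard Gaussian history leaves $\sigma$ unchanged almost surely. Resampling the $M$ lags in turn gives $\sigma_v=\sigma_{v'}$ almost surely for independent histories $v,v'$. Hence $\sigma$ is a.e. constant. Relabel so that it is the identity. Then $\theta_k=\tilde\theta_k$ a.e. and $c=\tilde c$. ∎

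### C.3 Proof of part (b)

We fix the labels where the regimes are separated and recognise them elsewhere by their probabilities. Aragam and Yang (2023) use a similar idea for mixtures of regressions.

Lemma C.1 again gives $\tilde K=K$. On the set where $\mathcal M$ is separated, $\mathcal P(u)$ is a.e. a perfect matching between the two label sets. One such matching is essential. After relabelling, $(1_{\{k\}},1_{\{k\}})$ is therefore a test for every $k$.

Take the times from Definition 3.3(2). By (2), summed over $a$, the vector $(s_{t_1},\dots,s_{t_n})$ has the same law under $c$ and $\tilde c$.

Now use singleton tests at $t_1,\dots,t_{n-1}$ and an arbitrary test $(1_A,1_{\tilde A})$ at $t_n$. By (2) and the equality of laws, $A$ and $\tilde A$ give the same function in Definition 3.3(2). So $A=\tilde A$. The third claim of Lemma C.1 finishes the proof. ∎

### C.4 Growth of subspaces under binary tests

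The next lemma is related to Kneser's theorem for products of codes (Mirandola and Zémor, 2015). We prove it directly, using the familiar bound on the number of binary points in a subspace (cf. Odlyzko, 1988). Products of vectors are coordinatewise.

**Lemma C.2.** *Let $\mathcal E\subseteq\{0,1\}^K$ contain $\mathbf1$ and distinguish every pair of coordinates. Let $W\subseteq\mathbb R^K$ be a subspace of codimension $q$ that contains a vector with no zero entry. Then $\mathcal EW=\operatorname{span}\{ew:e\in\mathcal E,\,w\in W\}$ has codimension at most $q-b(q)$.*

*Proof.* Choose $I\subseteq[K]$ and a basis $(w_i)_{i\in I}$ of $W$ with $w_i(i')=1_{\{i=i'\}}$ for $i,i'\in I$. Each $j\notin I$ has $w_i(j)\ne0$ for some $i$. Assign $j$ to the set $J_i$ for the least such $i$. Then $\sum_i|J_i|=q$.

Define
$$Y_i=\operatorname{span}\{(e-e(i)\mathbf1)\,w_i:e\in\mathcal E\}\subseteq\mathcal EW .$$
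Vectors in $Y_i$ vanish on $I$, and on $J_{i'}$ for $i'>i$. Let $r_i$ be the dimension of the restriction of $Y_i$ to $J_i$, and choose $r_i$ vectors in $Y_i$ with independent restrictions.

These vectors, together with the $w_i$, are linearly independent. To see this, restrict a relation first to $I$ and then to the sets $J_i$ in decreasing order of $i$. Hence $\dim\mathcal EW\ge\dim W+\sum_ir_i$.

Since $w_i$ has no zero on $J_i$, the number $r_i$ is the rank of $(e(j)-e(i))_{j\in J_i,\,e\in\mathcal E}$. This is the affine dimension of the $1+|J_i|$ distinct binary points $(e(j))_{e\in\mathcal E}$, $j\in J_i\cup\{i\}$. An affine space of dimension $r$ projects injectively onto some $r$ coordinates, so it contains at most $2^r$ binary points. Therefore
$$2^{\sum_ir_i}\ge\prod_i(1+|J_i|)\ge1+q,$$
and $\sum_ir_i\ge b(q)$. ∎

The map $q\mapsto q-b(q)$ is nondecreasing, and hence so is $\ell$. Also $\ell(q)\sim q/\log_2q$. Indeed, each iteration started from $q$ subtracts at most $b(q)$. It subtracts at least $\log_2q-2\log_2\log_2q$ until the value falls below $q/\log_2^2q$, after which at most $q/\log_2^2q$ iterations remain.

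### C.5 Proof of part (c)

Part (a) covers $K=1$, so let $K\ge2$ and $n=\ell(K-1)\geq 1$. Use the spaced times $t_i=iM+1$, $1\le i\le2n+1$. Let the row vector $\pi$ be the law of $s_{M+1}$. Put $P_i=Q_{t_i+1}\cdots Q_{t_{i+1}}$ and $D_e=\operatorname{diag}(e)$. By (2), summed over $a$, the number
$$\underbrace{\pi D_{e_1}P_1\cdots D_{e_n}P_n}_{\text{past row}}\;\;D_e\;\;\underbrace{P_{n+1}D_{e_{n+2}}\cdots P_{2n}D_{e_{2n+1}}\mathbf1}_{\text{future column}}\tag{4}$$
equals its counterpart in $\tilde{\mathcal M}$, for every choice of tests.

**Full rank.** Let $\mathcal E$ be the set of first components of tests. By Lemma C.1, it satisfies the hypotheses of Lemma C.2. The span of the future columns arises from $\mathbb R\mathbf1$ by $n$ steps of the form $W\mapsto P_i(\mathcal EW)$. Each of these spaces contains $\mathbf1$, and each $P_i$ is invertible. The codimension starts at $K-1$, so by Lemma C.2 it ends at $0$.

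The span of the past rows arises from $\mathbb R\pi$ by $n$ steps $W\mapsto(\mathcal EW)P_i$. These spaces contain $\pi P_1\cdots P_i$, which is positive because an invertible stochastic matrix has no zero column. So the past rows also span $\mathbb R^K$.

**Transitions.** Choose past rows forming an invertible matrix $R$. Choose future columns forming an invertible matrix $V$, one of them being the column $\mathbf1$ given by trivial tests. The same tests define $\tilde R\in\mathbb R^{K\times\tilde K}$ and $\tilde V\in\mathbb R^{\tilde K\times K}$. By (4),
$$RD_eV=\tilde RD_{\tilde e}\tilde V\qquad\text{for every test }(e,\tilde e).$$
The trivial test shows that $\tilde K=K$ and that $\tilde R,\tilde V$ are invertible. With $S=R^{-1}\tilde R=V\tilde V^{-1}$ we obtain $D_eS=SD_{\tilde e}$, that is,
$$S_{kl}\big(e(k)-\tilde e(l)\big)=0 .\tag{5}$$
Since $\det S\ne0$, we can relabel $\tilde{\mathcal M}$ so that all $S_{kk}\ne0$. Then $e=\tilde e$ for every test, and Lemma C.1 gives $\theta_k=\tilde\theta_k$ a.e.

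**Homogeneous chains.** Tests distinguish labels, so (5) now makes $S$ diagonal. The column $\mathbf1$ in $V=S\tilde V$ gives $S=I$. Thus $R=\tilde R$ and $V=\tilde V$.

Write $R=R'Q$, where $R'$ has last factor $Q^{M-1}$ in place of $Q^M$. Define $\tilde R'$ likewise. Omit the central test and move all future tests one step earlier. The times remain spaced because $2M-1\ge M$. So (2) gives $R'V=\tilde R'\tilde V$, whence $R'=\tilde R'$. This matrix is invertible, and $R'Q=R=\tilde R=R'\tilde Q$ gives $Q=\tilde Q$.

Finally, apply (2) with only the future tests, at their original times. This gives $\nu(a,\cdot)Q^{nM}V=\tilde\nu(a,\cdot)Q^{nM}V$ for every $a$. Hence $\nu=\tilde\nu$ and $c=\tilde c$. ∎

## D Proof of Theorem 3.5

Fix a nonzero $\xi\in\mathbb R^d$. For a history $u$, let $y_j$ be the first coordinate of its $j$-th lag.

### D.1 Proof of part (i)

Let $\tau$ be a local symmetry with $\tau_{j_0}\ne\mathrm{id}$. Put $\chi(y)=1_{\{y>0\}}$ and define
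$$\sigma_u=\tau_1^{\chi(y_1)}\circ\cdots\circ\tau_M^{\chi(y_M)},\qquad\tilde\theta_{\sigma_u(k)}(u)=\theta_k(u).$$
Keep $c$ and the initial densities. The new model is separated a.e. Comparing coordinates shows that the map (3) is
$$g_x=\big(\tau^{[T-1]}\big)^{\chi(x^{(1)}_{T-1})}\circ\cdots\circ\big(\tau^{[1]}\big)^{\chi(x_1^{(1)})}.$$
It preserves $c$, so $\Lambda_x=\tilde\Lambda_x$ and the models are equivalent.

If they had the same transitions, separation would force $\sigma_u$ to be a.e. constant. But $\sigma_u=\mathrm{id}$ when all $y_j<0$, and $\sigma_u=\tau_{j_0}$ when only $y_{j_0}$ is positive.

For the ReLU example, choose a label $k_0$ moved by $\tau_{j_0}$. Take identity covariances and
$$m_k(u)=(k-k_0)\,\phi(u)\,\xi,\qquad\phi(u)=\min_j|y_j|.\tag{6}$$
Then $\tilde m_l(u)=(\sigma_u^{-1}(l)-k_0)\phi(u)\xi$. The permutation $\sigma_u$ is constant on each open orthant of $(y_1,\dots,y_M)$. So $\tilde m_l$ is a linear combination of the functions $\max\{0,\min_j\varepsilon_jy_j\}\,\xi$, $\varepsilon\in\{\pm1\}^M$, and is a ReLU network.

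For $C^\infty$ means, use $\phi(u)=\prod_j\exp(-1/y_j^2)$, extended by zero. ∎

### D.2 Two chains with the same binary observations

Identify the integers $0,\dots,2^\kappa-1$ with their digit vectors in $\{0,1\}^\kappa$. A function is *affine* if it is affine in the digits. Consider sets
$$\{0,1\}^\kappa\supseteq Z=Z_0\supseteq Z_1\supseteq\dots\supseteq Z_{L-1}\supseteq\{0,1,2,3\},\qquad|Z|=K+1.$$
The two sets of regimes will be $X=Z\setminus\{3\}$ and $\tilde X=Z\setminus\{2\}$. The space
$$\mathcal H=\{f\in\mathbb R^Z:\ f(0)+f(3)=f(1)+f(2)\}$$
contains the affine functions. Restriction identifies it both with $\mathbb R^X$ and with $\mathbb R^{\tilde X}$.

Let $\pi$ and $\tilde\pi$ give the points $0,1,2,3$ the weights $(1,2,1,0)$ and $(2,1,0,1)$ respectively, and every other point weight $1$, all divided by $K+1$. Their supports are $X$ and $\tilde X$. Their expectations satisfy $\pi(f)=\tilde\pi(f)$ for $f\in\mathcal H$.

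Give $\mathcal H$ the inner product $\pi(fg)$. Put $\bar f=f-\pi(f)$ and $\mathcal H_0=\{f\in\mathcal H:\pi(f)=0\}$. Define the following subspaces of $\mathcal H$, both of which contain the constants:
$$V_j=\{f\in\mathbb R^Z:\ f\text{ agrees with an affine function on }Z_{j-1}\},$$
$$W_j=\{f\in\mathbb R^Z:\ f\text{ is constant on }Z_j\}.$$

**Lemma D.1.** *Suppose $G_1,\dots,G_L$ are invertible linear maps of $\mathcal H_0$ with $G_j(V_j\cap\mathcal H_0)\subseteq W_j$ for $j<L$. Then there are Markov chains $\zeta_{1:2L}$ on $X$ and $\tilde\zeta_{1:2L}$ on $\tilde X$, with marginals $\pi$ and $\tilde\pi$ and invertible transition matrices, such that*
$$\mathbb E\prod_{i=1}^{2L}f_i(\zeta_i)=\mathbb E\prod_{i=1}^{2L}f_i(\tilde\zeta_i)\qquad\text{for all affine }f_1,\dots,f_{2L}.\tag{7}$$
*If all $G_j$ equal one self-adjoint map, both chains are homogeneous, stationary and reversible.*

*Proof.* For $\epsilon>0$ and $f,g\in\mathcal H$, set
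$$A_jg=\pi(g)+\epsilon G_j\bar g,\qquad B_j(f,g)=\pi(f\,A_jg).$$
The bilinear form $B_j$ is nondegenerate, and $B_j(f,\mathbf1)=B_j(\mathbf1,f)=\pi(f)$. It is represented by a unique signed measure $\mu_j$ on $X^2$ and by a unique signed measure $\tilde\mu_j$ on $\tilde X^2$. Both are invertible as matrices, and their marginals are $\pi$ and $\tilde\pi$ respectively. As $\epsilon\to0$ they tend to $\pi\otimes\pi$ and $\tilde\pi\otimes\tilde\pi$. Fix $\epsilon$ so small that all their entries are positive.

Let $j<L$ and $g\in V_j$. Then $A_jg\in W_j$ is constant on $\{0,1,2,3\}$, so $fA_jg\in\mathcal H$ for all $f\in\mathcal H$. Hence
$$B_j(f,g)=\pi(fA_jg)=\tilde\pi(fA_jg).$$
Thus, under both $\mu_j$ and $\tilde\mu_j$, the conditional expectation of $g$ at the second coordinate, given the first, is $A_jg$.

Draw $(z_L',z_L)\sim\mu_L$. For $j=L-1,\dots,1$, draw $z_j$ given $z_{j+1}$ so that $(z_{j+1},z_j)\sim\mu_j$. Independently draw $z_j'$ given $z_{j+1}'$ in the same way. Then
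$$\zeta=(z_1',\dots,z_L',z_L,\dots,z_1)$$
is a Markov chain with marginals $\pi$ and invertible transition matrices. Construct $\tilde\zeta$ from the $\tilde\mu_j$.

For affine $f_1,\dots,f_L$, put $h_1=f_1$ and $h_{j+1}=f_{j+1}A_jh_j$. By induction $h_j\in V_j$, because $A_jh_j$ is constant on $Z_j$. In both chains, therefore,
$$\mathbb E\Big[\prod_{i\le j}f_i(z_i)\Bigm|z_j\Big]=h_j(z_j).$$
Define $h_L'$ in the same way from affine functions on the primed half. In both chains the expectation of the full product is $B_L(h_L',h_L)$, which proves (7).

If all $G_j$ equal one self-adjoint map, all $B_j$ equal one symmetric form. This gives the last statement. ∎

**From chains to models.** Take one initial Gaussian and identity covariances. Write $\beta_i(k)$ for the $i$-th digit of $k\in Z$, and set
$$m_k(u)=\sum_{i=1}^\kappa\beta_i(k)\,\psi_i(u)\,\xi,\qquad\psi_i(u)=\max\big\{0,\min(y_1-i,\ i+1-y_1,\ -y_2,\dots,-y_M)\big\}.\tag{8}$$
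The sets $U_i=\{\psi_i>0\}$ are open, nonempty and disjoint. So the $m_k$ are distinct ReLU networks, and the models with regimes $X$ and $\tilde X$ have different transitions.

Let $T=(2L+1)M$. Set $s_t=\zeta_i$ for $iM<t\le(i+1)M$, and use $\tilde\zeta$ in the second model. Both switching laws are regular Markov, with identity matrices inside each block of $M$ times.

Put $U=\bigcup_iU_i$. If $u_t\in U$, then $x_{t-1}^{(1)}>0$, so $u_{t'}\notin U$ for $t<t'<t+M$. Each block therefore contains at most one time with $u_t\in U$. At that time, $\theta_k(u_t)$ depends on $k$ through a single digit. At all other times it does not depend on $k$. Indicators of digit values are affine, so (7) gives $\Lambda_x=\tilde\Lambda_x$ for every $x$. The models are equivalent, and remain so after truncation to any length greater than $M$.

### D.3 Proof of part (ii)

Put $L=\ell(K)-1\ge1$, $\kappa=b(K)$, $n_0=K$ and $n_{j+1}=n_j-b(n_j)$. Since $n_L\ge1$, we have $n_{L-1}\ge3$. Take $Z_j=\{0,\dots,n_j\}$ for $j<L$.

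The affine functions on $Z_{j-1}$ form a space of dimension $b(n_{j-1})+1$. Hence, for $1\le j<L$,
$$\dim V_j=K-n_{j-1}+b(n_{j-1})+1=K+1-n_j=\dim W_j .$$
Both spaces contain $\mathbf1$, so their intersections with $\mathcal H_0$ have equal dimension. Choose an invertible $G_j$ mapping the first intersection onto the second, and let $G_L$ be the identity. Section D.2 gives the required models with $T=(2\ell(K)-1)M$. ∎

### D.4 Proof of part (iii)

Let $\kappa$ be least with $2^\kappa>(K+1)(\kappa+1)$, and put $L=1+\lfloor(K-3)/(\kappa+1)\rfloor$. Then $L\sim K/\log_2K$.

Choose disjoint Hamming balls $\mathcal B_1,\dots,\mathcal B_{L-1}$ of radius one that avoid $\{0,1,2,3\}$. This can be done greedily, since at most $K+1$ points are used and each excludes $\kappa+1$ centres. Add $\{0,1,2,3\}$ and further points to obtain a set $Z$ of size $K+1$. Put $Z_j=Z\setminus(\mathcal B_1\cup\dots\cup\mathcal B_j)$.

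For $1\le j<L$, let $E_j=\{f1_{Z_{j-1}}:f\text{ affine}\}$. For $0\le j<L$, let $O_j$ be the space of functions in $\mathcal H$ that vanish outside $Z_j$. Each ball is an affine basis, so restriction from $E_j$ to $\mathbb R^{\mathcal B_j}$ is bijective. Thus $O_{j-1}=E_j\oplus O_j$, and
$$\mathcal H=E_1\oplus\dots\oplus E_{L-1}\oplus O_{L-1}.$$
For $j<L$, the space $V_j$ contains $E_1\oplus\dots\oplus E_j$. Both have dimension $j(\kappa+1)$, so they are equal.

Choose an inner product on $\mathcal H$ that makes the displayed summands orthogonal. Write it as $\pi(f\,\Gamma g)$, with $\Gamma$ self-adjoint and positive definite on $\mathcal H$. For $j<L$ and $g\in V_j$, we have $\pi(f\,\Gamma g)=0$ for all $f\in O_j$. Taking $f=1_{Z_j}\Gamma g$ shows that $\Gamma g$ vanishes on $Z_j$.

The map $Gg=\Gamma g-\pi(\Gamma g)$ on $\mathcal H_0$ is self-adjoint and positive definite, and it sends $V_j\cap\mathcal H_0$ into $W_j$. Apply Section D.2 with all $G_j=G$ and $M=1$. This gives $T=2L+1$. ∎

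### D.5 Proof of part (iv)

Take $Z=\{0,1,2,3\}$ and the means (8). Any law $c$ on $X^{T-M}$ defines a multilinear form $(f_t)\mapsto\mathbb E_c\prod_tf_t(s_t)$ on $\mathcal H^{T-M}$. This form is represented by a unique signed measure $\tilde c$ on $\tilde X^{T-M}$, which has total mass one and depends linearly on $c$.

When $c=\pi^{\otimes(T-M)}$, we have $\tilde c=\tilde\pi^{\otimes(T-M)}$, which is strictly positive. So $\tilde c$ is a strictly positive probability law for all $c$ in a neighbourhood. Each $\theta_k(u_t)$ depends on at most one digit of $k$, so $\Lambda_x=\tilde\Lambda_x$ for every $x$. ∎

## E Proof of Corollary 3.6

Each part of Theorem 3.4 gives $m_k=\tilde m_k$ a.e. after relabelling. The graph $\mathbf G_k$ is unchanged when $m_k$ is modified on a null set, so the graphs agree.

For the converse, take the pair of models built from (6), with either choice of $\phi$. Since $m_{k_0}=0$, the graph $\mathbf G_{k_0}$ is empty. Suppose some $\tilde{\mathbf G}_l$ is empty. Then the continuous function $\tilde m_l$ is constant. It vanishes where $\phi=0$, so it is zero, which forces $\sigma_u(k_0)=l$ a.e. However, $\sigma_u(k_0)$ takes the distinct values $k_0$ and $\tau_{j_0}(k_0)$ on nonempty open sets. So no graph of the second model is empty, and the graphs of the two models differ. ∎
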